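\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Routing Convex Robots of Unequal Shapes and Sizes with Optimality Guarantees under Any Fixed Relative Clearance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time-optimal routing of labeled convex rigid bodies in a fixed dimension $k\ge2$. The bodies may all differ in shape, and by any ratio in size. At the start and at the goal, each body must have a private margin of $\eps$ times its diameter, for some fixed $\eps>0$. This admits densities arbitrarily close to $100\%$. First, in open space, we compute a plan whose makespan is within a constant factor of the largest displacement. The same holds in every box whose sides exceed the largest robot by a sufficiently large constant factor. Second, among obstacles with regular walls and similarly wide passages, we show that an instance is solvable whenever each robot's start and goal lie in the same component. For fat robots we then approximate the optimal makespan within a constant factor. The constants are large, but independent of the number of robots, their size ratio and the obstacle layout. The algorithms run in expected polynomial time.
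\end{abstract}

\section{Introduction}
Rearranging many rigid bodies in a crowded space is hard in general. Deciding feasibility is PSPACE-hard for rectangles of different sizes in a box, the \emph{warehouseman's problem} \cite{HSS}, and strongly NP-hard for discs of different radii in a simple polygon \cite{SY}. Chinta, Han and Yu \cite{CHY} observed that such constructions rely on tight packing, and asked how dense a fleet can be while efficient, near-optimal routing remains possible. For labeled unit discs in a rectangle, with centers more than $8/3$ apart, they obtained constant-factor optimal makespan. This allows a density of about $51\%$. They left significantly higher densities, and structures other than their triangular grid, as future work.

Most other guarantees also concern identical discs. Demaine et al.\ \cite{DFKMS} achieve makespan proportional to the largest displacement when centers are $4$ apart, and show that $n$ touching discs may need a further factor $\Omega(n^{1/4})$. Both \cite{CHY} and \cite{DFKMS} reduce the problem to routing on a grid; see also \cite{Yu}. Another line of work treats feasibility and total path length in polygons under separation assumptions \cite{SYZH,Ban,AGHT}. Recently, Farhana, Filtser and Goldshtein \cite{FFG} allowed labeled unit discs to touch, provided that their centers are at distance $2$ from the walls, at the cost of an $O(n)$ factor in total length. For bodies of different sizes, Sharma and Aloimonos \cite{SA} give constraints on sizes and free space under which the warehouseman's problem is solvable, and Kam et al.\ \cite{Kam} study a one-dimensional repacking problem. We know of no earlier constant-factor makespan guarantee for dense fleets with unbounded size ratio.

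The grid approach does not extend to such fleets. The space that a mixed fleet needs depends on how it is mixed, because small robots sit in the gaps between large ones. A fleet that fits in the workspace may no longer fit once it is sorted by size. Moreover, there may be arbitrarily many scales, so handling them one after another does not give a constant factor.

In this work we show that any fixed relative clearance suffices. The start and goal configurations must be \emph{$\eps$-loose}: after each robot is thickened by $\eps$ times its own diameter, the robots are still non-overlapping and inside the workspace. Equal cubes can be $\eps$-loose at density $(1+2\eps\sqrt k)^{-k}$, which tends to $100\%$ as $\eps\to0$. For convex robots and fixed $k$ and $\eps$, our contributions are as follows.
\emph{(i)} In open space, makespan $O(d)$ is always achievable, where $d$ is the largest displacement. Sizes and shapes are unrestricted (Theorem~\ref{t:open}).
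\emph{(ii)} The bound $O(d)$ also holds in a box whose shortest side is at least a large constant times the largest robot diameter (Theorem~\ref{t:main}(b)). Thus, in a large box, a fixed relative clearance makes every instance of the warehouseman's problem solvable, in time optimal up to a constant.
\emph{(iii)} In a workspace with obstacles that is wide compared with the robots, in the sense of Section~\ref{s:wide}, connectivity is the only obstruction to solvability. If the robots are also fat, we approximate the optimal makespan within a factor independent of the layout (Theorem~\ref{t:main}(a),(c)).
These guarantees are theoretical. Our constants grow at least exponentially in $1/\eps$, and unlike \cite{CHY} we do not cover small workspaces or robots that touch the walls.

Two constructions take the place of the grid. One turns local changes of a loose packing into motions. The other splits a dense packing into any constant number of prescribed, evenly mixed parts, with no increase in total volume. They draw on several known ideas. Expanding a configuration to make room appears in \cite{DFKMS,SEAR}; we localize it with the radial stretch map familiar from quasiconformal geometry. Discarding a light set of intermediate sizes and packing the rest in nested cells comes from bin packing \cite{BCKS,Miy}. For long-range transport we use packet scheduling \cite{LMR,LMRi}, path selection by linear programming as in \cite{ST}, rounding as in \cite{BF}, and random intermediate destinations \cite{VB}.

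\textbf{Organization.} Section~\ref{s:prelim} states the problem and two basic lemmas. Section~\ref{s:local} converts local repacking into motion. Sections~\ref{s:open} and~\ref{s:bounded} treat open space and bounded workspaces, and Section~\ref{s:end} concludes.

\section{Preliminaries}\label{s:prelim}
\subsection{Labeled Convex Body Routing: Problem Statement}
Fix $k\ge2$ and $\eps\in(0,1]$. Unless stated otherwise, constants depend only on $k$ and $\eps$. We write $B(x,t)$ for a closed Euclidean ball. Cubes and boxes are axis-parallel.

Robot $i$, for $1\le i\le n$, is a compact convex set $K_i\subset\R^k$ that has nonempty interior and contains the origin. Its \emph{size} is $r_i=\operatorname{diam}K_i$ and its \emph{weight} is $r_i^k$. It is \emph{$\alpha$-fat} if $\vol K_i\ge\alpha r_i^k$. A \emph{pose} consists of a \emph{position} $p_i\in\R^k$ and an orientation $A_i\in SO(k)$. The robot then occupies $X_i=p_i+A_iK_i\subset B(p_i,r_i)$. A \emph{configuration} assigns a pose to each robot.

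The \emph{$\eps$-halo} of robot $i$ is $X_i+B(0,\eps r_i)\subset B(p_i,2r_i)$. A configuration is \emph{$\eps$-loose} if these halos have disjoint interiors, that is,
\[
\dist(X_i,X_j)\ge\eps(r_i+r_j)\qquad(i\ne j).
\]
It is \emph{$\eps$-loose in} a set if the halos also lie in that set.

We are given a closed workspace $\W$ and configurations $S$ and $G$ that are $\eps$-loose in $\W$. A \emph{plan} is a continuous motion from $S$ to $G$ in which the robots stay in $\W$, their interiors stay disjoint, and no point of any robot has speed above $1$. Its duration is its \emph{makespan}, and $\OPT$ is the infimum of the makespans. Let $d$ be the largest distance between the start and goal locations of a point of a robot. Then $\OPT\ge d$; we assume $d>0$. If all orientations in $S$ and $G$ are the identity, our plans need only translations.

We use a real RAM with the floor and elementary functions, and assume that we can test whether a cube meets $K_i$. \emph{Polynomial time} means polynomial in $n$ and in the logarithm of the ratio between the largest and smallest of the input lengths $r_i$, $d$ and $H$ (defined next). In a bounded workspace, polynomial dependence on $\vol(\W)/H^k$ is also allowed.

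\subsection{Wide Workspaces}\label{s:wide}
Let $\sigma\in(0,1]$ and $H>0$. We call $\W$ \emph{$(\sigma,H)$-wide} if there is a $1$-Lipschitz field $u:\R^k\to\R^k$ with $|u|\le H$ such that
\begin{equation}\label{e:wide}
B(x+s\,u(x),\,\sigma sH)\subset\W\qquad\text{for all }x\in\W,\ s\in[0,1].
\end{equation}
Thus $H$ measures the width of the passages and $\sigma$ the regularity of the walls. The \emph{depth} of a point is its distance from $\R^k\setminus\W$. We assume that $u$ and the depth can be evaluated.

For example, let $f_1,\dots,f_k:\R\to[-H,H]$ be $1$-Lipschitz. Every finite union of boxes $\prod_l[a_l,b_l]$ with $f_l(a_l)=H$ and $f_l(b_l)=-H$ is $(1/\sqrt k,H)$-wide, with $u(x)=(f_l(x_l))_l/\sqrt k$. Indeed, $t\mapsto t+sf_l(t)/\sqrt k$ is nondecreasing and moves both ends of $[a_l,b_l]$ inward by $sH/\sqrt k$. This covers every box with sides at least $2H$. With $f_l$ a triangle wave, it covers every finite union of boxes with sides of the form $[(4a-1)H,(4b+1)H]$, for integers $a\le b$. Such unions form arbitrarily complicated arrangements of rooms and corridors.

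\subsection{Packing and Deforming Loose Configurations}
A cube is \emph{aligned} in a larger cube $Q$ if it is a cell of the subdivision of $Q$ into cubes of its own side length.

\begin{lemma}\label{l:pack}
\emph{(a)} Robots that are $\eps$-loose in a set of volume $V$ have total weight $O(V)$.

\emph{(b)} Cubes with sides of the form $2^{-j}\ell$, $j\ge0$, and total volume $V\ell^k$ can be packed, aligned, into $\lceil V\rceil$ cubes of side $\ell$, of which all but the last are full.

\emph{(c)} Robots of total weight at most $(\ell/8)^k$ can be placed $1$-loosely in a cube of side $\ell$, with any orientations.
\end{lemma}
\begin{proof}
For (a), each halo contains $B(p_i,\eps r_i)$. For (b), insert the cubes from largest to smallest. The unused part of the current container is always a union of aligned cubes of the current size. For (c), enclose $B(p_i,2r_i)$ in a cube of side $2^{-j}\ell\in[4r_i,8r_i)$ and use (b).
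\end{proof}

A map $\varphi:\R^k\to\R^k$ is \emph{$\eta$-tame} if every pair $x,y$ has a \emph{factor} $\lambda\ge1$ with
\[
|\varphi(x)-\varphi(y)-\lambda(x-y)|\le\eta\lambda|x-y|.
\]
For a configuration $P$, we obtain $\varphi(P)$ by applying $\varphi$ to the positions and keeping the orientations.

\begin{lemma}\label{l:tame}
Let $\varphi$ be $(\eps/4)$-tame. Let $X\ni p$ and $Y\ni q$ be compact convex sets, possibly single points, at distance $\Delta\ge\eps(\operatorname{diam}X+\operatorname{diam}Y)$. After translation by $\varphi(p)-p$ and $\varphi(q)-q$ respectively, they are at distance at least $\lambda\Delta/2$, where $\lambda$ is the factor of $p,q$. Consequently, if $P$ is $\eps$-loose, the straight-line motion from $P$ to $\varphi(P)$ is $(\eps/2)$-loose throughout.
\end{lemma}
\begin{proof}
Put $v=p-q$ and $E=(Y-q)-(X-p)$, so that $\Delta=\dist(v,E)$. We have $|v|\le\Delta+\Delta/\eps\le2\Delta/\eps$. Since $E$ is convex and contains $0$, we have $E\subset\lambda E$, and so $\dist(\lambda v,E)\ge\lambda\Delta$. Therefore
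\[
\dist(\varphi(p)-\varphi(q),E)\ge\lambda\Delta-\tfrac\eps4\lambda|v|\ge\lambda\Delta/2.
\]
Finally, $(1-s)\,\mathrm{id}+s\varphi$ is $(\eps/4)$-tame for $s\in[0,1]$, with factor $1-s+s\lambda$.
\end{proof}

\section{Translating Local Repacking into Collision-Free Motion}\label{s:local}
In this section and the next, $\W=\R^k$. We show that changes of a loose packing at scale $R$ can be carried out in time $O(R)$, however large or small the surrounding robots are. The idea is to open an empty room around each change and to sort the robots inside it.

\subsection{Sorting Balls of Arbitrary Radii}
\begin{lemma}\label{l:sort}
Any two packings of the same labeled balls inside $B(z,R)$ are joined by a plan of makespan at most $C_0R$, where $C_0$ depends only on $k$. The plan is computable in polynomial time.
\end{lemma}
\begin{proof}
Let the radii be $a_1,\dots,a_n$, and put $\hat a_i=\max(a_i,R/n)$.

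\emph{Reduction to tiles.} We treat each of the two packings as follows. Add to every coordinate of every center $R/n$ times its rank among the distinct values of that coordinate. No distance decreases during this straight-line motion, and afterwards centers $i$ and $j$ are at least $\max(\hat a_i,\hat a_j)$ apart. Then dilate the centers about $z$ by $2048\sqrt k$.

Fix a cube of side $L=O(R)$, with $L\ge256R$, that contains the resulting centers of both packings. Choose $t_i=4^{-j}L\in[256\hat a_i,1024\hat a_i)$. The \emph{tile} of ball $i$ is an aligned cube of side $t_i$ containing its center. The balls of radius $\sqrt k\,t_i$ about the centers are disjoint. Hence the tiles are disjoint, and each ball can move straight to the center of its tile. All this takes time $O(R)$.

It remains to prove the following claim. \emph{Two aligned placements of the same non-overlapping tiles, with sides $4^{-j}\ell$, in a cube $Q$ of side $\ell$ are joined by a motion of the balls inside $Q$ that takes time $O(\ell)$.} If a tile fills $Q$, there is nothing to do. Otherwise divide $Q$ into $4^k$ \emph{districts} of side $\ell/4$. A tile is \emph{coarse} if its side is at least $\ell/64$, and \emph{fine} otherwise. A \emph{parcel} is a cube of side $\ell/64$ with some fine tiles aligned in it.

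\emph{Moving coarse tiles and parcels.} Put $s=\ell/128$, and call the $127^k$ interior vertices of the $s$-grid in $Q$ \emph{stations}. Coarse tiles and aligned parcels are centered at stations. Contract the centers in each parcel toward the parcel's center by the factor $1/8$. This is safe because centers $i$ and $j$ were at least $(t_i+t_j)/2\ge128(a_i+a_j)$ apart. Each contracted parcel, and the ball of each coarse tile, is now a rigid \emph{token} of $\ell_\infty$-radius less than $s/4$.

A token can travel to any vacant station in time $O(\ell)$ while the others rest. It moves diagonally to the center of an adjacent grid cell, follows the dual grid, and leaves it diagonally. On the way it keeps $\ell_\infty$-distance at least $s/2$ from all other stations. There are at most $64^k$ tokens, so some station is always vacant. Hence any rearrangement of the tokens among the stations takes $O(1)$ trips and time $O(\ell)$. This proves the claim when there are no fine tiles.

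\emph{Recursion.} For each ordered pair $(A,B)$ of districts, possibly equal, pack the fine tiles going from $A$ to $B$ into parcels by Lemma~\ref{l:pack}(b). Call the full parcels \emph{direct} and the remaining tiles \emph{residual}. Repack the residual tiles that start in $A$ into at most $4^k$ \emph{outgoing} parcels. The number of direct and outgoing parcels of $A$ is the volume of its fine tiles, measured in parcels and rounded up. So these parcels fit in $A$ beside its coarse tiles. In the same way, pack the residual tiles that end in $B$ into \emph{incoming} parcels. Now perform three stages.
\begin{enumerate}
\item Recursively, in all districts at once, form the direct and outgoing parcels.
\item Form tokens. Move the outgoing parcels, at most $16^k$ in all, to aligned places in one corner district. Move all other tokens to stations outside this closed district; there are $127^k-32^k>64^k$ such stations. Expand the outgoing parcels, and recursively turn them into the incoming parcels. Contract these, move each coarse token to its goal and each parcel to a free aligned place in its goal district, and expand.
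\item Recursively, in all districts at once, move to the goal placement.
\end{enumerate}
The time satisfies $T(\ell)\le3T(\ell/4)+O(\ell)$, so $T(\ell)=O(\ell)$. Since $L/t_i=O(n)$, the recursion has depth $O(\log n)$. It has constant branching, so its size is polynomial.
\end{proof}

\subsection{Opening Rooms}
Fix a scale $R$ and a magnification $\mu\ge2$. Put $\eta=\eps/4$ and $\Lambda=\mu^{1/\eta}R$, and let
\[
\lambda(t)=\mu\quad(t\le R),\qquad \lambda(t)=\mu(R/t)^\eta\quad(R\le t\le\Lambda).
\]
Let $Z$ be a finite set of \emph{sites} at mutual distance at least $2\Lambda$. The \emph{lens map} $\varphi$ sends $x\in B(z,\Lambda)$ to $z+\lambda(|x-z|)(x-z)$ for each $z\in Z$. Elsewhere it is the identity, and there we set $\lambda=1$. The map is continuous. Since $t\lambda(t)$ increases to $\Lambda$, it moves no point by more than $\Lambda$.

On the annuli, the derivative of $\varphi$ is $\lambda(I-\eta ee^{\mathsf T})$, where $e$ is the radial unit vector. Elsewhere it is $\lambda I$. Integration along segments shows that $\varphi$ is $\eta$-tame, and that the factor of a pair can be taken to be the mean of $\lambda$ over the segment joining it.

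A site $z$ is \emph{exposed} in a configuration if $\dist(z,X_j)\ge\eps r_j$ for every robot with $r_j>R/2$. Robot $j$ is \emph{inner at $z$} if $|p_j-z|\le R$, and \emph{outer at $z$} otherwise.

\begin{lemma}\label{l:lens}
Let $z$ be exposed. A robot that is inner at $z$ has size at most $R/\eps$. If robot $j$ is outer at $z$ and $t=|p_j-z|$, then after applying $\varphi$ its distance from $z$ is at least
\[
\max\{\eps r_j/2,\ \eps t/4,\ \eps\mu R/4\}.
\]
\end{lemma}
\begin{proof}
An inner robot has $r_j\le R/2$ or $\eps r_j\le\dist(z,X_j)\le R$. For an outer robot, $\Delta=\dist(z,X_j)$ is at least $\eps r_j$. This holds by exposure if $r_j>R/2$, and because $\Delta\ge t-r_j\ge r_j$ otherwise. Hence $t\le\Delta+r_j\le2\Delta/\eps$. Apply Lemma~\ref{l:tame} to $X_j$ and the fixed point $z$. The new distance is at least $\bar\lambda\Delta/2$, where the mean $\bar\lambda$ of $\lambda$ over the segment from $z$ to $p_j$ satisfies $\bar\lambda\ge1$ and $\bar\lambda t\ge\mu R$.
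\end{proof}

Suppose that configurations $P$ and $P'$ agree except on some disjoint \emph{groups} of robots. A \emph{hybrid} is a configuration that takes each group entirely from $P$ or entirely from $P'$. We call the procedure in the next theorem \textsc{Exchange}.

\begin{theorem}\label{t:exchange}
Suppose that every hybrid of $P$ and $P'$ is $\eps$-loose. Suppose that each group has a center such that its robots have size at most $R_0$ and have positions within $R_0$ of that center in both $P$ and $P'$. Suppose also that the centers are at least $R_0/b$ apart. Then a plan from $P$ to $P'$ of makespan at most $C(k,\eps,b)R_0$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
Use lenses with $R=2R_0$ and a large constant $\mu$. Partition the groups greedily into $O(1)$ batches, so that the centers in a batch are at least $2\Lambda+R$ apart. We change one batch at a time. The configurations between batches are hybrids, so we may assume that there is only one batch.

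As the site of a nonempty group, take the position in $P$ of one of its robots. The sites are at least $2\Lambda$ apart. A robot larger than $R/2$ belongs to no group, so all sites are exposed in both $P$ and $P'$. The robots of a group are inner at its site in both configurations. Thus $P$ and $P'$ have the same inner robots at each site, and they agree on all other robots.

We \emph{open} $P$ in two steps. First, move to $\varphi(P)$, which is safe by Lemma~\ref{l:tame}. A robot $i$ that is inner at $z$ now has position $z+\nu(p_i-z)$ with $\nu=\mu$. Second, decrease $\nu$ to $1/\eps$ while all other robots rest. During this step, robot $i$ stays in $B(z,2\mu R)\subset B(z,\Lambda)$, so it cannot collide with an inner robot of another site. Two robots $i,j$ that are inner at $z$ have positions at least $\nu\eps(r_i+r_j)\ge r_i+r_j$ apart, so they do not collide either.

Now let $j$ be a resting robot, and put $t=|p_j-z|>R$. If $t\ge8\mu R/\eps$, then $j$ is at distance at least $2\mu R$ from $z$ by Lemma~\ref{l:lens}. Otherwise, for large $\mu$, we have $t\le\Lambda$ and
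\[
\lambda\ge\mu\bigl(\eps/(8\mu)\bigr)^{\eta}\ge4/\eps
\]
along the segment from $p_i$ to $p_j$. Put $x=\varphi(p_i)-z$ and $y=\varphi(p_j)-z$. Lemma~\ref{l:tame} gives $|x-y|\ge2(r_i+r_j)$. Since $|x|\le\mu R\le|y|$, for every $\theta\in[0,1]$ we have $|\theta x-y|\ge(1-\theta)|x|=|\theta x-x|$. Hence $|\theta x-y|\ge|x-y|/2\ge r_i+r_j$. So the second step is safe.

Open $P'$ in the same way. In both opened configurations, the inner robots at $z$ lie in non-overlapping balls of radii $r_i$ about their positions, all inside $B(z,2R/\eps)$. The other robots have equal poses in both, and are at distance at least $\eps\mu R/4$ from $z$. Rotate each inner robot within its ball to its orientation in $P'$, in time at most $\pi R/\eps$. Then apply Lemma~\ref{l:sort} at all sites at once. By the speed limit, the balls stay within $2(1+C_0)R/\eps$ of their site, which is less than $\eps\mu R/4$ for large $\mu$. Finally, reverse the opening of $P'$. Every step takes time $O(R)$.
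\end{proof}

\section{Constant-Factor Time-Optimal Routing in Open Space}\label{s:open}
We cut space into cells much larger than $d$, and replace $S$ by $G$ in each cell. Only robots near cell boundaries can make the hybrids overlap. Their total weight is small, so we store them in rooms while the cells are converted. Robots much larger than $d$ cannot always be stored, but they can reach their goals within their own halos.

\begin{theorem}\label{t:open}
Let $S$ and $G$ be $\eps$-loose configurations of arbitrary convex robots in $\R^k$. A plan of makespan at most $C(k,\eps)\,d$ can be computed in deterministic polynomial time.
\end{theorem}
\begin{proof}
Put $a=10d/\eps$. A robot is \emph{large} if its size exceeds $a$, and \emph{small} otherwise.

\emph{Large robots.} Let a large robot have poses $(p,A)$ and $(p',A')$ in $S$ and $G$. Then $|p'-p|\le d$, and $|(A'-A)x|\le2d$ for every point $x$ of the robot. Write $A^{-1}A'=e^\Omega$, where $\Omega$ is skew-symmetric with rotation angles in $[-\pi,\pi]$. In each rotation plane an arc is at most $\pi/2$ times its chord, so $|\Omega x|\le\pi d$. Along the motion $((1-s)p+sp',Ae^{s\Omega})$, $s\in[0,1]$, every point therefore has speed at most $5d\le\eps r_i/2$. So all large robots can move to their goals in time $5d$, through $(\eps/2)$-loose configurations. We keep the value of $a$, rename $\eps/2$ as $\eps$, and assume from now on that $S$ and $G$ agree on the large robots.

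\emph{Stored robots.} Take lens parameters $R\ge2a$ and $\mu\ge2/\eps$, to be fixed below. Let $Z$ be a maximal subset of the start positions of small robots with mutual distances at least $2\Lambda$. Every site is exposed in every configuration that has the large robots at their goals. Impose a grid of cubical cells of side $\Lambda$. We declare two kinds of robots \emph{stored}.
\begin{enumerate}
\item A robot that is inner at a site $z$, in $S$ or in $G$, is assigned to $z$. This site is unique because $d\le R$.
\item Any other small robot whose start position is within $3a$ of a grid hyperplane is assigned to a site within $2\Lambda$ of that position.
\end{enumerate}
By Lemmas~\ref{l:lens} and~\ref{l:pack}(a), the robots of the first kind at $z$ weigh at most $C_1R^k$. The start halos of those of the second kind lie in $B(z,3\Lambda)$ and within $5a$ of a grid hyperplane, so these robots weigh at most $C_2a\Lambda^{k-1}$. The constants $C_1$ and $C_2$ do not depend on $\mu$ or $R$.

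The \emph{room} of $z$ is $B(z,\eps\mu R/8)$. Fix $\mu$ so large that, by Lemma~\ref{l:pack}(c), a room can hold weight $(C_1+1)R^k$. Then fix $R=O(a)$ so large that $C_2a\Lambda^{k-1}\le R^k$. This is possible because $\Lambda/R$ is now a constant. Give the robots assigned to each site $1$-loose \emph{storage poses} in its room. Lemma~\ref{l:lens} implies the following.
\begin{quote}
$(*)$ If a robot is outer at $z$, then after applying $\varphi$ its $(\eps/4)$-halo misses the interior of the room of $z$.
\end{quote}

\emph{The plan.} Obtain $S'$ from $\varphi(S)$, and $G'$ from $\varphi(G)$, by putting the stored robots in their storage poses. We move
\[
S\to\varphi(S)\to S'\to G'\to\varphi(G)\to G.
\]
The first and last steps take time at most $\Lambda$, by Lemma~\ref{l:tame}. The other three use \textsc{Exchange} with $R_0=O(\Lambda)$ and centers at least $\Lambda$ apart. We check that their hybrids are $(\eps/4)$-loose.

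For $\varphi(S)\to S'$, group the stored robots by site. In a hybrid, a robot that still has its pose from $\varphi(S)$ is outer at every site whose group has moved. The hybrid is therefore $(\eps/4)$-loose by Lemma~\ref{l:tame} and $(*)$. The step $G'\to\varphi(G)$ is symmetric.

For $S'\to G'$, group the small unstored robots by the cell containing their start position. The start and goal $\eps$-halos of such a robot both lie in that cell. Choose $S$ or $G$ independently for each cell. The resulting configuration of the unstored robots is $\eps$-loose. Indeed, small robots of different cells have halos in different cells, and every other pair is posed as in $S$ or as in $G$. All unstored robots are outer at all sites. So Lemma~\ref{l:tame} and $(*)$ again show that the hybrid is $(\eps/4)$-loose.

The total time is $O(\Lambda)=O(d)$.
\end{proof}

\section{Constant-Factor Time-Optimal Routing in Bounded Workspaces}\label{s:bounded}
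Let $\W$ be bounded and $(\sigma,H)$-wide. Constants may now also depend on $\sigma$.

\subsection{Leaving the Walls}
For $0\le s\le\eps/4$, the map $\psi_s=\mathrm{id}+su$ is $s$-tame. It is a bijection of $\R^k$ that multiplies distances by between $1-s$ and $1+s$.

\begin{lemma}\label{l:push}
Let $P$ be $\eps$-loose in $\W$, and let $s\le\eps/4$. The straight-line motion to $\psi_s(P)$ is a plan in $\W$ of makespan at most $sH$. The result is $(\eps/2)$-loose, and every point of every robot has depth at least $\sigma sH$.
\end{lemma}
\begin{proof}
A point $x\in X_i$ moves to $y=x+su(p_i)$, and $|y-\psi_s(x)|\le sr_i$. Thus $y=\psi_s(x')$ for some $x'$ with $|x'-x|\le sr_i/(1-s)\le\eps r_i$. So $x'\in\W$, and \eqref{e:wide} applies to it. The same holds for all smaller $s$. Lemma~\ref{l:tame} gives the rest.
\end{proof}

\begin{proposition}\label{p:short}
There is a constant $c_0>0$ such that, if $d\le c_0H$, a plan of makespan $O(d)$ can be computed in polynomial time.
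\end{proposition}
\begin{proof}
The displacement from $\psi_s(S)$ to $\psi_s(G)$ is at most $2d$. Theorem~\ref{t:open} joins these configurations in $\R^k$ in time $Cd$, with $C$ independent of $s$. Take $c_0=\eps\sigma/(4C)$ and $s=Cd/(\sigma H)$. All robots begin this motion at depth at least $Cd$, so none leaves $\W$. The two pushes take time $O(d)$.
\end{proof}

For larger $d$ there is no space for rooms of scale $d$. We instead divide the fleet into a constant number of colors, give each color its own share of the workspace, and move one color at a time. The difficulty is to separate the colors without using more volume.

\subsection{Splitting a Dense Packing}\label{s:split}
Let all sizes be at most $r$. Robot $i$ has \emph{class} $j\ge0$ if $2^{-j-1}r<r_i\le2^{-j}r$. Its \emph{type} consists of $j$ and the set of cubes that meet $K_i$ in the grid of side $2^{-j}r\eps/(64\sqrt k)$. Each class has $O(1)$ types. If $i$ and $i'$ have the same type, then $r_{i'}\le2r_i$ and $K_{i'}\subset K_i+B(0,\eps r_i/32)$. Hence
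\begin{equation}\label{e:type}
K_{i'}+B(0,\eps r_{i'}/32)\subset K_i+B(0,\eps r_i/8).
\end{equation}
A coloring of a set of robots with $M$ colors is \emph{balanced} if, for each type $\tau$, each color is given to at least $\lfloor n_\tau/M\rfloor$ of the $n_\tau$ robots of that type. Let $g$ be the least integer with $2^{-g}\le\eps/(32\sqrt k)$, and put $w=2^gr$.

\begin{lemma}\label{l:split}
For every integer $M\ge1$ and every $\theta>0$ there is $N_0=N_0(k,\eps,M,\theta)$ with the following property. Consider an $\eps$-loose configuration with all positions in a cube of side $\rho\ge N_0w$, and a balanced coloring of its robots with $M$ colors. Let each of $Y_1,\dots,Y_M$ be a union of cubes of the $w$-grid, of volume at least $(1-\eps/8)\rho^k/M$. Then, after setting aside robots of total weight at most $\theta\rho^k$, the robots of each color $c$ can be placed $(\eps/32)$-loosely in $Y_c$. The placement is computable in polynomial time.
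\end{lemma}
\begin{proof}
We construct only a packing here, not a motion. Contract the positions toward the center of the cube by the factor $1-\eps/4$. By Lemma~\ref{l:tame}, the result is $(\eps/2)$-loose. For $N_0\ge16/\eps$, all halos, and all cubes of side at most $w$ that contain a position, lie in a cube of side $(1-\eps/8)\rho$. Its volume is at most $U=(1-\eps/8)\rho^k$.

\emph{Levels.} Group the classes into consecutive bands of $2g$ classes, and let $m$ be a large integer. For some residue modulo $m$, the bands with that residue carry weight $O(\rho^k/m)$. Discard these bands. Call the maximal runs of remaining classes \emph{levels} $0,1,\dots$, in decreasing order of size. If level $h$ begins with class $j$, put $w_h=2^{-j}w$. Then $w_h/w_{h+1}$ is an integer, and
\begin{equation}\label{e:gap}
r_i\le2^{-g}w_h\ \text{ on level }h,\qquad r_i\ge2^gw_h\ \text{ on all earlier levels}.
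\end{equation}

\emph{Patterns.} A \emph{cell} of level $h$ is a half-open cube of the $w_h$-grid that contains the position of a robot of level $h$. Its \emph{pattern} is the multiset of types of the level-$h$ robots positioned in it. A level has at most $2gm$ classes. By Lemma~\ref{l:pack}(a), it therefore has at most $\Pi=\Pi(k,\eps,m)$ patterns. Let $x_\pi$ be the number of cells with pattern $\pi$. Among these cells, choose a representative that minimizes the total volume of the $(\eps/4)$-halos of its level-$h$ robots. Call this minimum $v_\pi$.

Let robot $i$ belong to a level before $h$. By \eqref{e:gap}, a cell of level $h$ has diameter at most $\eps r_i/32$. It contains a point at distance at least $\eps r_i/2$ from $X_i$, so it misses the $(\eps/4)$-halo of $i$. These halos are also disjoint from one another. Hence, for every $h$,
\begin{equation}\label{e:volume}
\sum_{\pi\text{ of level}<h}x_\pi v_\pi+\sum_{\pi\text{ of level }h}x_\pi w_h^k\le U.
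\end{equation}

\emph{Templates.} In the representative cell of a pattern $\pi$ of level $h$, contract the positions of the level-$h$ robots toward the center by the factor $1-\eps/8$. They are then $(\eps/4)$-loose, and their positions are at least $\eps w_h/16\ge2r_i$ from the boundary of the cell. So their $(\eps/8)$-halos, which we call \emph{slots}, are disjoint and lie in the cell. The cell with these slots is the \emph{template} of $\pi$.

In each $Y_c$ we place $\lfloor x_\pi/M\rfloor$ translates of the template of every pattern $\pi$, level by level. Before level $h$ we maintain an available region that overlaps no earlier slot, is a union of cubes of the $w_h$-grid, and has volume at least
\[
U/M-\sum_{\pi\text{ of level}<h}\lfloor x_\pi/M\rfloor v_\pi.
\]
Initially this region is $Y_c$. Dividing \eqref{e:volume} by $M$ shows that it has enough cubes for the templates of level $h$. After placing them, remove from the region only those $w_{h+1}$-cubes that meet a new slot. By \eqref{e:gap}, a cube meeting the slot of a template robot lies in that robot's $(\eps/4)$-halo. So each copy of $\pi$ removes volume at most $v_\pi$, and the invariant is maintained. Storing the region as a list of dyadic cubes, subdivided on demand, makes this a polynomial-time procedure.

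\emph{Filling the slots.} Each $Y_c$ has the same number $m_\tau\le\lfloor n_\tau/M\rfloor$ of slots of type $\tau$. Fill them with robots of type $\tau$ and color $c$, in the poses of the template robots. By \eqref{e:type}, the placement is $(\eps/32)$-loose in $Y_c$.

For each type, the number $n_\tau-Mm_\tau$ of unplaced robots equals the number of discarded robots of that type, plus the number in $x_\pi\bmod M$ copies of each pattern $\pi$. Weights within a type differ by a factor at most $2^k$, and a pattern of level $h$ weighs $O(w_h^k)$. The unplaced weight is therefore
\[
O\Bigl(\rho^k/m+M\Pi\sum_hw_h^k\Bigr)=O\bigl(\rho^k/m+M\Pi w^k\bigr).
\]
This is at most $\theta\rho^k$ if we choose first $m$ and then $N_0$ large enough.
\end{proof}

\subsection{Routing between Bins}
Put $\psi=\psi_{\eps/4}$ and $H_0=\eps\sigma H/4$, so that every point of $\psi(\W)$ has depth at least $H_0$. Let $C_E$ be a constant such that \textsc{Exchange}, with looseness $\eps/64$, $b=2\sqrt k$ and $R_0=2\sqrt k\rho$, takes time at most $C_E\rho$. Fix
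\[
\rho=H_0/(C_E+2\sqrt k+1).
\]
A \emph{bin} is a half-open cube of the $\rho$-grid whose center has depth at least $H_0-\sqrt k\rho$. The bins cover $\psi(\W)$. A robot of size at most $\rho$ positioned in a bin lies at depth at least $C_E\rho$. So, when all robots are of this kind, such a call of \textsc{Exchange} stays in $\W$.

Two bins are \emph{adjacent} if their closures meet. The \emph{start bin} and \emph{goal bin} of a robot contain its positions in $\psi(S)$ and $\psi(G)$. For an integer $D\ge1$, a \emph{$D$-flow} gives each robot a probability distribution on simple paths with at most $D$ edges from its start bin to its goal bin. We require that the \emph{load} of each bin, meaning the expected total weight of the robots that visit it, is at most $D\rho^k$.

A $D$-flow, if one exists, can be found by linear programming on a graph with $D+1$ layers of bins. One decomposes the solution into walks and shortcuts them to paths. If each start bin is connected to the corresponding goal bin, then a $D$-flow exists with $D$ at most the larger of $n$ and the number of bins. So the least $D$ can be found in polynomial time.

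We use the following theorem of Leighton, Maggs and Rao \cite{LMR}, made algorithmic in \cite{LMRi}. Suppose that packets have prescribed edge-simple paths of length at most $D$ in a network, and that at most $D'$ paths use any edge. Then there is a schedule of $O(D+D')$ rounds, in each of which a packet waits or traverses one edge. At all times, each packet is at its origin, at its destination, or in a queue at the head of the edge it last traversed. Each edge queue holds at most $q$ packets, for an absolute constant $q$. The schedule can be found in expected polynomial time. Parallel edges are allowed, since they can be subdivided.

\begin{proposition}\label{p:flow}
There is a constant $\delta>0$ such that, if all robots have size at most $\delta H$, any $D$-flow can be converted in expected polynomial time into a plan of makespan $O(D\rho)$.
\end{proposition}
\begin{proof}
We use Section~\ref{s:split} with $\eps/2$ in place of $\eps$. The constants $M$, $\theta$, $J$ and $N$ are fixed below. Put $w=\rho/N$ and $r=2^{-g}w$, and define $\delta=r/H$.

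\emph{Layout.} Divide each bin into $N^k$ cubes of side $w$, and leave the outer layer empty. Inside it, reserve four cubes of side $\lfloor\eps N/16\rfloor w$: a \emph{start store}, a \emph{goal store} and two \emph{lanes}. For large $N$, each of these can hold weight $\kappa\rho^k$, where $\kappa=(\eps/256)^k$, by Lemma~\ref{l:pack}(c). Divide the remaining $w$-cubes equally among \emph{compartments} $Y_1,\dots,Y_M$, leaving fewer than $M$ unused. For large $N$, each compartment has volume at least $(1-\eps/16)\rho^k/M$.

\emph{Colors.} Form a bipartite multigraph with one edge for each robot. The edge joins the pair (start bin, type) on the left to the pair (goal bin, type) on the right. Split each vertex into vertices of degree $M$ and at most one of smaller degree. By K\H{o}nig's edge coloring theorem, the resulting graph has a proper edge coloring with $M$ colors. This gives one coloring of the robots that is balanced both in every start bin and in every goal bin.

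Apply Lemma~\ref{l:split}, with $\theta\le\kappa$, to the part of $\psi(S)$ in each bin. Put the robots that are set aside in the start store. Call the resulting configuration $S^*$. Define $G^*$ in the same way from $\psi(G)$, using the goal stores. By Lemma~\ref{l:pack}(a), the robots of one color that start in one bin weigh at most $\omega=(C_3/M+\theta)\rho^k$, where $C_3=C_3(k,\eps)$. The same holds for goals.

One call of \textsc{Exchange}, with the robots grouped by bin, takes $\psi(S)$ to $S^*$. Its hybrids are $(\eps/64)$-loose, because a halo from another bin reaches at most $2r\le w$ into a bin and so stays in the empty layer. Likewise, one call takes $G^*$ to $\psi(G)$. By Lemma~\ref{l:push}, it remains to go from $S^*$ to $G^*$.

\emph{Choosing paths.} We round the flow as in \cite{BF}. Suppose that $F>0$ path probabilities lie strictly between $0$ and $1$, and treat only these as variables. Impose one equation for each robot that has a variable, preserving its total probability. There are at most $F/2$ such equations. Impose one equation for each bin visited by more than $2(D+1)$ of these paths, preserving its load. There are fewer than $F/2$ of those. So we can move in a nonzero direction that respects all equations until a variable reaches $0$ or $1$, and then repeat. Once a bin has no equation, its load grows by at most $2(D+1)r^k$ in total. We end with one path per robot and all loads at most $5D\rho^k$.

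\emph{Scheduling one color.} Suppose that $n_{j,e}$ robots of color $c$ and class $j$ use the directed edge $e$ between two bins. Give them $\lceil n_{j,e}/(JD)\rceil$ parallel copies of $e$, with at most $JD$ robots on each. The packet routing theorem gives a schedule of $O(JD)$ rounds. In any round, the weight of color $c$ in a bin is at most
\[
2\omega+q\sum_{e\text{ into the bin}}\ \sum_{j\ge0}(2^{-j}r)^k\Bigl(\frac{n_{j,e}}{JD}+1\Bigr)
\le2\omega+q\Bigl(\frac{5\cdot2^k\rho^k}{J}+2\cdot3^kr^k\Bigr).
\]
Choose $M$, $1/\theta$ and $J$ large, and then $N$ large enough for the layout and for Lemma~\ref{l:split}, so that this is at most $\kappa\rho^k$. In every round, the robots of color $c$ in a bin then fit in one lane.

\emph{Motion.} We treat the colors one after another. First move all robots of color $c$ from their poses in $S^*$ to lane $0$ of their start bins. After round $t$ of the schedule, they occupy lane $t\bmod2$ of their current bins; waiting robots also change lanes. Finally move them to their poses in $G^*$. These poses are free, because all compartments $Y_c$ have been emptied and the goal stores hold only robots posed as in $G^*$.

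Each of these steps is one call of \textsc{Exchange}, with the moving robots grouped by their current bin. The old and new poses lie in regions with disjoint interiors, so every hybrid is $(\eps/64)$-loose. There are $O(MJD)=O(D)$ calls, each of duration $O(\rho)$. The two pushes add $O(H)=O(\rho)$.
\end{proof}

\subsection{Completeness and Optimality}
It remains to bound the least $D$ for which a $D$-flow exists.

\begin{lemma}\label{l:flows}
Let all robots have size at most $\rho$.

\emph{(a)} If the start and goal positions of each robot are joined by a path in $\W$, then a $D$-flow exists for some $D$.

\emph{(b)} If $\W$ is a box, a $D$-flow exists with $D=O(d/\rho+1)$.

\emph{(c)} If the robots are $\alpha$-fat and some plan has makespan $T$, a $D$-flow exists with $D=O((T/\rho+1)/\alpha)$.
\end{lemma}
\begin{proof}
(a) The image of such a path under $\psi$ is covered by bins, so it connects the start bin to the goal bin.

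(b) The bins form an $n_1\times\dots\times n_k$ grid. The start bin $a$ and goal bin $b$ of a robot differ by at most $D_0=\lceil2d/\rho\rceil+1$ in each coordinate. For each $l$, take an interval of exactly $m_l=\min(D_0+1,n_l)$ indices that contains $a_l$ and $b_l$. Choose $v_l$ from it uniformly and independently. Walk from $a$ to $v$ by correcting coordinates $1,\dots,k$ in turn. Then follow the corresponding walk from $b$ to $v$ backwards. The total length is at most $2kD_0$.

The $l$-th leg from $a$ visits a given bin $y$ only if $v_j=y_j$ for all $j<l$. This has probability at most $1/(m_1\cdots m_{l-1})$. It also requires $|a_j-y_j|<m_j$ for $j\le l$, and $a_j=y_j$ for $j>l$. At most $2^km_1\cdots m_l$ start bins qualify, and each holds weight $O(\rho^k)$. So this leg contributes $O(D_0\rho^k)$ to the load of $y$. The legs from $b$ are symmetric. Shortcutting the walks gives the flow.

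(c) Sample the plan at the multiples of $\rho/2$ and at time $T$, and apply $\psi$ to the positions. Consecutive samples of a robot are less than $\rho$ apart, so they lie in equal or adjacent bins. This gives each robot a walk with at most $2T/\rho+1$ steps. At one sampling time, the robots sent to a given bin have disjoint interiors and lie in a ball of radius $O(\rho)$, because $\psi^{-1}$ is $2$-Lipschitz. By fatness they weigh $O(\rho^k/\alpha)$. Sum over the sampling times and shortcut the walks.
\end{proof}

The complete algorithm uses Proposition~\ref{p:short} when $d\le c_0H$. Otherwise it applies Proposition~\ref{p:flow} with the least possible $D$, and reports failure if no flow exists.

\begin{theorem}\label{t:main}
For every $k\ge2$ and $\eps,\sigma\in(0,1]$ there is $\delta>0$ with the following property. Let $\W\subset\R^k$ be bounded and $(\sigma,H)$-wide, let the robots be convex with sizes at most $\delta H$, and let $S$ and $G$ be $\eps$-loose in $\W$.

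\emph{(a)} A plan exists if and only if the start and goal positions of each robot are joined by a path in $\W$. The algorithm decides this, and finds a plan if there is one, in expected polynomial time.

\emph{(b)} If $\W$ is a box, the plan has makespan at most $C(k,\eps,\sigma)\,d$. For every box one may take $\sigma=1/\sqrt k$ and $H$ equal to half its shortest side.

\emph{(c)} If the robots are $\alpha$-fat, the plan has makespan at most $C(k,\eps,\sigma,\alpha)\,\OPT$.
\end{theorem}
\begin{proof}
The condition in (a) is clearly necessary. If $d\le c_0H$, all claims follow from Proposition~\ref{p:short} and $d\le\OPT$. Otherwise $\rho=O(d)$. Proposition~\ref{p:flow} and the three parts of Lemma~\ref{l:flows} then give, respectively, a plan, the bound $O(d+\rho)=O(d)$, and the bound $O((\OPT+\rho)/\alpha)=O(\OPT/\alpha)$.
\end{proof}

\section{Conclusion and Future Work}\label{s:end}
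We have shown that constant-factor time-optimal routing does not require identical robots or a density threshold below $100\%$. Any fixed relative clearance suffices for convex robots in open space and in large boxes, and for fat convex robots in sufficiently wide workspaces with obstacles. The main hypotheses cannot simply be dropped. Without clearance the bound $O(d)$ fails \cite{DFKMS}. Without convexity, two linked rings in $\R^3$ may be loose but inseparable. Without a size bound, two discs may be unable to pass in a corridor.

Three questions remain. The first is whether the approximation factor and $1/\delta$ can be made polynomial in $1/\eps$. The second is whether fatness, which we use only in Lemma~\ref{l:flows}(c), can be removed. The third is whether a clearance of $\eps\min(r_i,r_j)$ suffices. That condition lets small robots fill the halos of large ones, so the free volume can tend to zero while $\eps$ stays fixed.

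\end{document}
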